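# Sharp Limits of Group Concave Regularization in Deep Sparse-Input Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-input neural networks combine a group concave penalty on the input layer, at level $\lambda$, with a ridge penalty on all weights, at level $\alpha$. Their guarantees of order $r=\log(d)/n$ were derived with a norm constraint in place of the ridge penalty. We determine what the ridge version can achieve. We study global minimizers under squared loss for fixed-size ReLU networks with $D\ge1$ hidden layers, with Gaussian inputs and noise, $d\ge n^{1+\kappa}$ for a fixed $\kappa>0$, $r\to0$, and $0<\alpha\le1$. Error is measured at the design points. For SCAD and MCP with a fixed shape parameter, the estimator selects at least order $1/r$ irrelevant variables unless $\alpha^D\lambda^2\gtrsim r$. At the usual level $\lambda\asymp\sqrt r$, it is inconsistent for every such $\alpha$. The best worst-case error over all tuning parameters is of order $r^{1/(D+1)}$. For $D\ge2$, every fixed nonconstant sparse network is estimated with error at least of order $r^{2(D+1)/(D(D+2))}$, and this order is attained for a single ReLU. A single linear effect can be selected exactly if and only if its squared coefficient is at least of order $r^{(D+1)/(D^2+D+1)}$. The lower bounds allow data-dependent tuning. The worst-case rate $r$ is restored exactly when the shape parameter is $O(r^D)$.

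## 1 Introduction

Penalized regression is a standard tool for feature selection when the number of variables $d$ exceeds the sample size $n$. Folded concave penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) reduce the bias of the LASSO. In sparse linear models with well-conditioned designs, their global minimizers attain prediction error of order $\log(d)/n$ (Zhang and Zhang, 2012).

Sparse-input neural networks extend this approach by penalizing the weights that leave each input node. Feng and Simon (2017) use a sparse group LASSO, and Luo and Halabi (2025) use group SCAD and MCP. A network can evade such a penalty by shrinking its first layer and enlarging the others, so both methods add a ridge penalty.

The theory in both papers replaces that ridge penalty with a norm constraint. For the constrained program with bounded inputs and smooth activations, Luo and Halabi state an excess risk bound of order $\log(d)/n$ at $\lambda\asymp\sqrt{\log(d)/n}$. They also state an oracle property for signals of order $\sqrt{\log(d)/n}$. Other guarantees likewise bound or normalize the weights (Dinh and Ho, 2020; Taheri et al., 2021; Lederer, 2024). These results leave open whether the ridge estimator itself has the same rates.

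Two lines of work bear on this question. First, rescaling the layers is known to turn weight decay into a concave penalty with a depth-dependent exponent (Neyshabur et al., 2015; Gunasekar et al., 2018; Dai et al., 2021), which can make the zero network optimal (Ziyin et al., 2022). We borrow this rescaling calculation. Second, Zhang et al. (2017) show that separable penalized least squares can have prediction error of order $n^{-1/2}$. Their bound concerns a bad local minimizer on a specially constructed design. Ours concern global minimizers on an i.i.d. Gaussian design, and the exponents tend to zero with depth.

We work in the Gaussian regression model of Section 2, with fixed-size ReLU networks, $d\ge n^{1+\kappa}$, $r=\log(d)/n\to0$, and $0<\alpha\le1$. For global minimizers and error measured at the design points, our contributions are the following.

- **A critical curve.** For fixed SCAD or MCP, the estimator overfits unless $\alpha^D\lambda^2\gtrsim r$. At $\lambda\asymp\sqrt r$ no ridge level gives consistency, and this conclusion also holds for Softplus and GeLU.
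- **The exact worst-case rate.** We find the best rate for every shape of the penalty, from nearly $l_0$ to the group LASSO.
- **Limits of the oracle property.** For fixed SCAD or MCP, we find the best error for a fixed strong signal when $D\ge2$, and the weakest selectable linear signal for every $D\ge1$.

The exponents of $r$ for fixed SCAD or MCP are listed below. Each would equal $1$ if the rates of the constrained program carried over.

| Quantity | Exponent | $D=2$ | $D=3$ |
|---|---|---|---|
| Best worst-case error | $1/(D+1)$ | $1/3$ | $1/4$ |
| Best error for $f^*(x)=(x_1)_+$, $D\ge2$ | $2(D+1)/\{D(D+2)\}$ | $3/4$ | $8/15$ |
| Smallest selectable $\theta^2$ for $f^*(x)=\theta x_1$ | $(D+1)/(D^2+D+1)$ | $3/7$ | $4/13$ |

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Method

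### 2.1 Problem setup

We observe $n$ independent pairs with
$$Y_i=f^*(X_i)+\varepsilon_i,\qquad X_i\sim N(0,I_d),\qquad \varepsilon_i\sim N(0,1),$$
where $\varepsilon_i$ is independent of $X_i$. The function $f^*$ depends on a set $S$ of at most $s$ variables. We write $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$ and $\|a\|_n^2=\langle a,a\rangle_n$, identifying a function with its values at the design points.

### 2.2 The regularized estimator

A network with $D\ge1$ hidden layers is
$$f_w=L_D\circ\sigma\circ\cdots\circ\sigma\circ L_0,\qquad L_l(x)=W_lx+b_l,$$
where $w$ collects all weights and biases. Let $W_{0,j}$ be the $j$th column of $W_0$. The estimator of Luo and Halabi (2025, Eq. (1)) is a minimizer $\hat w$ of
$$Q(w)=\|Y-f_w\|_n^2+P(w),\qquad P(w)=\sum_{j=1}^d\rho_\lambda(\|W_{0,j}\|_2)+\alpha\|w\|_2^2. \tag{1}$$
The selected set is $\hat S=\{j:\hat W_{0,j}\ne0\}$. A *tuning* is a pair $\lambda>0$, $0<\alpha\le1$. A global minimizer exists for every tuning.

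### 2.3 Concave regularization

**Condition 2.1 (Penalty).** We have $\rho_\lambda(0)=0$, and for some $\delta\in(0,\infty]$,
$$(\lambda-t/\delta)_+\le\rho_\lambda'(t)\le\lambda\,\mathbf 1\{t<\delta\lambda\}\qquad\text{for all }t>0.$$

This covers Condition 4.4 of Luo and Halabi. For SCAD and MCP, $\delta$ is the shape parameter $a$. For the group LASSO, $\delta=\infty$. Integration gives
$$\tfrac12\min(\lambda t,\mu)\le\rho_\lambda(t)\le\min(\lambda t,\mu),\qquad\mu=\delta\lambda^2. \tag{2}$$

## 3 Theoretical Properties

### 3.1 Preliminaries and Notation

**Condition 3.1 (Dimension).** For a fixed $\kappa>0$, we have $d\ge n^{1+\kappa}$, and $r=\log(d)/n\to0$.

**Condition 3.2 (Network and target).** The activation is ReLU. The depth and hidden widths are fixed, and each width is at least three. The target belongs to the class $\mathcal F$ of networks of this architecture that use at most $s$ inputs and have $\|w\|_2\le K$. Here $s\ge1$ and $K\ge\sqrt{4D+6}$ are fixed.

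These conditions and Condition 2.1 are assumed unless stated otherwise. The model is therefore well specified and the covariates are independent. The prediction error and the excess risk are
$$\mathcal R(w)=\|f_w-f^*\|_n^2,\qquad \mathcal E(w)=\mathbb E_X\{f_w(X)-f^*(X)\}^2.$$
We also set
$$\omega=\min(\alpha^D\lambda^2,\mu),\qquad\tau=(\alpha^D\lambda^2)^{1/(D+2)},\qquad\Psi=\alpha+\min(\mu,\tau).$$

Positive constants $c,C$ depend on the architecture, $s$, $K$ and $\kappa$. They may also depend on $\delta$ or $f^*$ when that object is declared fixed. "With high probability" means with probability tending to one, on an event that does not depend on the tuning. Every statement applies to all global minimizers. In particular, the lower bounds cover any data-dependent choice of tuning.

### 3.2 Limits of Estimation and Prediction

**Theorem 3.1 (Critical curve).** There are constants $c_1,C_1>0$ such that, with high probability, the following hold for all tunings.

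(i) **Overfitting.** If $\omega\le c_1r$, then $\mathcal R(\hat w)\ge1/4$ and $|\hat S\setminus S|\ge c/r$.

(ii) **Prediction.** If $\omega\ge C_1r$, then $\mathcal R(\hat w)+P(\hat w)\le C\Psi$.

The mechanism is as follows. About $1/r$ irrelevant variables can fit the response with coefficients of $l_1$ norm about $r^{-1/2}$. A network can multiply these coefficients by $t$ and undo the factor in its upper layers, at a cost of order $\lambda tr^{-1/2}+\alpha t^{-2/D}$. This cost can be made small precisely when $\alpha^D\lambda^2\ll r$.

**Corollary 3.2 (The usual penalty level).** Let the activation be ReLU, Softplus or GeLU. Fix $A>0$ and a nonzero Lipschitz function $f^*$ of $s$ inputs. With high probability, $\mathcal R(\hat w)\ge c$ for all tunings with $\lambda\le A\sqrt r$, where $c$ also depends on $A$.

We next optimize over the tuning. Allow $\delta$ to vary with $n$, and define
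$$R_\delta=\max\Big\{r,\ \min\big\{(\delta r)^{1/(D+1)},\ r^{1/(D+2)}\big\}\Big\}.$$

**Theorem 3.3 (Worst-case rate).**

(i) **Upper bound.** There is a deterministic tuning such that, for every $f^*\in\mathcal F$, $\mathcal R(\hat w)\le CR_\delta$ with high probability.

(ii) **Lower bound.** There is an $f^*\in\mathcal F$, depending on $R_\delta$ and using one input, such that with high probability $\mathcal R(\hat w)\ge cR_\delta$ for all tunings.

(iii) **Excess risk.** Fix $\delta<\infty$. The tuning in (i) also gives $\mathcal E(\hat w)\le Cr^{1/(D+1)}$ with high probability. For some $f^*\in\mathcal F$, with high probability every tuning gives either $|\hat S|\ge c/r$ or $\mathcal E(\hat w)\ge cr^{1/(D+1)}$.

**Remark 3.1.** The rate is $r^{1/(D+2)}$ for the group LASSO and $r^{1/(D+1)}$ for fixed SCAD or MCP. Concavity thus gains the equivalent of one hidden layer. The rate is $O(r)$ if and only if $\delta=O(r^D)$. MCP permits such a choice, whereas SCAD requires $\delta>2$.

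### 3.3 Limits of the Oracle Property

The hard target in Theorem 3.3 changes with $n$. With two or more hidden layers, a polynomial loss remains for every fixed signal.

**Theorem 3.4 (Fixed signals).** Fix $\delta<\infty$ and let $\alpha_*=r^{(D+1)/(D(D+2))}$.

(i) Let $D\ge2$ and fix a nonconstant $f^*\in\mathcal F$. With high probability, $\mathcal R(\hat w)\ge c\alpha_*^2$ for all tunings.

(ii) Let $D\ge1$ and $f^*(x)=(x_1)_+$. Take $\lambda^2=r^{1/(D+2)}$ and $\alpha=A\alpha_*$ for a sufficiently large constant $A$. With high probability, $\hat S=\{1\}$ and $\mathcal R(\hat w)\le C(\alpha_*^2+r)$.

For $D\ge2$ we have $r=o(\alpha_*^2)$, so the bounds match. The last result identifies the signal strength needed for selection.

**Theorem 3.5 (Minimum signal strength).** Fix $\delta<\infty$, let $f^*(x)=\theta x_1$ with $0<\theta\le1$, and set $\theta_*^2=r^{(D+1)/(D^2+D+1)}$.

(i) If $\theta\le c\theta_*$, then with high probability no tuning gives $\hat S=\{1\}$.

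(ii) If $\theta\ge C\theta_*$, then a deterministic tuning depending on $\theta$ gives $\hat S=\{1\}$ with high probability.

## 4 Discussion

The ridge penalty and the norm constraint are not interchangeable. A constraint forbids large upper layers, while a ridge penalty only charges for them. The charge needed to prevent overfitting also biases the signal, and the conflict worsens with depth. For two hidden layers, the depth used in the simulations of Luo and Halabi, the best worst-case error is $(\log(d)/n)^{1/3}$.

Our results concern global minimizers of (1). They do not contradict results for the constrained program. They also do not describe the local solutions returned by path-wise optimization, which may be better than the global minimizer. Likewise, Remark 3.1 does not provide an algorithm for MCP with very small $\delta$.

Below the critical curve we bound the error at the design points and the number of false selections, but not the excess risk. Interpolators can have small excess risk (Wang et al., 2022), which is why Theorem 3.3(iii) states an alternative. Growing architectures, other designs, and classification or survival losses are not covered.

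## A Proofs

### A.1 Foundational Lemmas

Write $t_j=\|W_{0,j}\|_2$ and $\Lambda=\prod_{l=1}^D\|W_l\|_F$. Replacing $W_0$ by $W_0'$ changes a ReLU network at $x$ by at most $\Lambda\|(W_0-W_0')x\|_2$. By the AM–GM inequality,
$$\|w\|_2^2\ge t_1^2+D\Lambda^{2/D},\qquad\|w\|_2^2\ge(D+1)(\Lambda t_1)^{2/(D+1)}. \tag{3}$$
At a minimizer we abbreviate $\hat f=f_{\hat w}$, $e=\|\hat f-f^*\|_n$, $P=P(\hat w)$, and $u=\|\hat W_D\|_F^2+\hat b_D^2$. Throughout, $n$ is sufficiently large.

With high probability,
$$\max_j\|X_{\cdot j}\|_n\le2,\qquad \tfrac34\le\|\varepsilon\|_n\le2,\qquad \|Y\|_n\le C,\qquad|\langle\varepsilon,f^*\rangle_n|\le\sqrt r,$$
and, for all $W_0$,
$$\|W_0X\|_n:=\Big(\frac1n\sum_i\|W_0X_i\|_2^2\Big)^{1/2}\le C\Big(\|W_0\|_F+\sqrt r\sum_jt_j\Big). \tag{4}$$
To obtain (4), note that a union bound gives operator norm at most $C\sqrt n$ for every design submatrix with $\lfloor1/r\rfloor$ columns. Then split each row of $W_0$ into blocks of that size in decreasing order of magnitude. We work on these events.

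Comparing $\hat w$ with $0$, and with any $w^\circ$ representing $f^*$, gives
$$\|\hat f\|_n^2+P\le2\langle Y,\hat f\rangle_n,\qquad\text{so that }P\le\|Y\|_n^2\le C, \tag{5}$$
$$e^2+P\le P(w^\circ)+2\langle\varepsilon,\hat f-f^*\rangle_n. \tag{6}$$
Differentiating $Q$ along a scaling of the last layer gives, when $e\le1$,
$$\alpha u=\langle Y-\hat f,\hat f\rangle_n\le C(e+\sqrt r). \tag{7}$$

**Lemma A.1 (Representation costs).**

(a) For ReLU, Softplus or GeLU, any $k$-sparse $\beta$, and any $t>0$, there is a $w$ with $f_w(x)=\beta^\top x$ and
$$P(w)\le\min(\sqrt2\lambda t\|\beta\|_1,\,k\mu)+2\alpha t^2\|\beta\|_2^2+4D\alpha t^{-2/D}.$$

(b) Every $f^*\in\mathcal F$ has a representation with $P(w^\circ)\le C\Psi$.

(c) If $\Lambda t_1\ge c'>0$, then $P(w)\ge c\Psi$, where $c$ depends on $c'$.

*Proof.* (a) Each activation satisfies $\sigma(z)-\sigma(-z)=z$. Put $g=t^{-1/D}$. Use first-layer rows $\pm t\beta^\top$, intermediate matrices $g\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and output weights $g(1,-1)$. Set all other parameters to zero.

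(b) The given representation costs at most $s\mu+\alpha K^2$. Alternatively, for $t\le1$, multiply $(W_0,b_0)$ by $t$. For $l\ge1$, multiply $W_l$ by $t^{-1/D}$ and $b_l$ by $t^{1-l/D}$. The function is unchanged and the cost is at most $C(\lambda t+\alpha t^{-2/D})$. The choice $t=\min\{1,(\alpha/\lambda)^{D/(D+2)}\}$ gives $C(\alpha+\tau)$.

(c) By (2) and (3), $P(w)\ge c\alpha$ and
$$P(w)\ge\tfrac12\min(\lambda t_1,\mu)+c\alpha t_1^{-2/D}\ge c\min(\mu,\tau).\qquad\square$$

In the next two lemmas the design is fixed, with column norms $\|X_{\cdot j}\|_n\le2$. Let $I\subseteq\{1,\dots,n\}$. Let $\xi$ vanish outside $I$ and have independent, centered, uniformly sub-Gaussian entries on $I$. Write $\|g\|_I=\|g\mathbf 1_I\|_n$.

**Lemma A.2 (Sparse networks).** With high probability, $\|\xi\|_n\le C$ and
$$|\langle\xi,g\rangle_n|\le C\sqrt{qr}\,\|g\|_I$$
for all $q\ge1$ and all differences $g=f_w-f_{w'}$ that involve at most $q$ inputs.

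*Proof.* The bound on $\|\xi\|_n$ is standard, and it settles the case $q>1/r$. The differences form a cone, so assume $\|g\|_I=1$. Round the values on $I$ down to multiples of $1/n$. This changes the inner product by at most $C/n$.

We count the rounded vectors as in Bartlett et al. (1998), using the following bound. Any $N\ge p$ real polynomials of degree at most $k$ in $p$ variables have at most $(8\mathrm ekN/p)^p$ sign patterns in $\{-1,0,1\}^N$ (Warren, 1968; Goldberg and Jerrum, 1995).

For a fixed set of inputs there are at most $Cq$ parameters. Once the signs in earlier layers are fixed, the preactivations of the next layer are polynomials of degree at most $D+1$. Apply the bound to each hidden layer, and then to the $O(n^{5/2})$ comparisons that determine the rounding. This gives at most $n^{Cq}$ vectors.

Including the choice of inputs, there are at most $d^{Cq}$ vectors, each of norm at most $2$. A sub-Gaussian tail bound and a union bound over these vectors and over $q$ finish the proof. $\square$

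**Lemma A.3 (General networks).** On the event of Lemma A.2, let $f_0$ be any network using at most $s$ inputs. For any $w$ and any set $J$ of columns, put $B=\Lambda\sum_{j\notin J}t_j$. For all $x\ge(|J|+1)r$,
$$|\langle\xi,f_w-f_0\rangle_n|\le C\sqrt x\,\|f_w-f_0\|_I+CB\sqrt r\,x^{-1/4}. \tag{8}$$
Moreover, for any $p\ge P(w)-\rho_\lambda(t_1)$, with $\zeta=r/\omega$,
$$|\langle\xi,f_w-f_0\rangle_n|\le C\sqrt{r+\zeta p}\,\|f_w-f_0\|_I+C\zeta^{1/4}p^{(2D+3)/4}. \tag{9}$$

*Proof.* If $x\ge1$, use Cauchy–Schwarz. Otherwise we use Maurey's sampling argument (Pisier, 1981). Sample $m$ columns outside $J$ with probabilities proportional to $t_j$, and form the unbiased average. A variance calculation gives a network $f^{(m)}$ with at most $|J|+m$ inputs and $\|f_w-f^{(m)}\|_n\le2B/\sqrt m$.

Take $m_0=\lceil x/r\rceil$ and $m_1=\lceil\sqrt x/r\rceil$. Cauchy–Schwarz gives the first bound below, and Lemma A.2 gives the other two:
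$$\begin{aligned}
|\langle\xi,f_w-f^{(m_1)}\rangle_n|&\le CB\sqrt r\,x^{-1/4},\\
|\langle\xi,f^{(m_1)}-f^{(m_0)}\rangle_n|&\le Cx^{1/4}B\sqrt{r/x},\\
|\langle\xi,f^{(m_0)}-f_0\rangle_n|&\le C\sqrt x\,\big(\|f_w-f_0\|_I+2B\sqrt{r/x}\big).
\end{aligned}$$
Their sum proves (8).

For (9), take $J=\{1\}\cup\{j:t_j>\delta\lambda\}$. By (2) and (3),
$$|J|\le1+2p/\mu,\qquad\sum_{j\notin J}t_j\le2p/\lambda,\qquad\Lambda\le(p/\alpha)^{D/2}.$$
Hence $B\sqrt r\le2\sqrt\zeta\,p^{1+D/2}$. Apply (8) with $x=2(r+\zeta p)$. $\square$

From now on we also work on the event of Lemma A.2 for $\xi=\varepsilon$.

### A.2 Proof of Theorem 3.1

**Step 1: Fitting the response with irrelevant variables.** Given $Y$, the variables $g_j=X_{\cdot j}^\top Y/\|Y\|_2$, $j\notin S$, are independent standard normals. Put $c_0=\kappa/(2+2\kappa)$. Each $g_j$ exceeds $\sqrt{c_0\log d}$ with probability at least $d^{-c_0}$, and $d^{1-c_0}\ge n^{1+\kappa/2}$. Thus, for any fixed $A\ge1$, with high probability at least $k=\lceil A/r\rceil$ of them do so. Let $J$ contain the first $k$ such indices.

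Set $\beta_j=b=\|Y\|_2/\sum_{l\in J}g_l$ for $j\in J$, and $\beta_j=0$ otherwise. Then $b\le C/(k\sqrt r)$, so
$$\|\beta\|_1\le Cr^{-1/2},\qquad\|\beta\|_2^2\le C/A.$$
The residual $X\beta-Y$ is $b$ times the sum of the components of these columns orthogonal to $Y$. Given $Y$, those components are independent of the $g_j$. Hence $\|X\beta-Y\|_n^2\le2kb^2\le C/A$ with high probability.

**Step 2: Below the curve.** Apply Lemma A.1(a) with $t=t_0\alpha^{D/2}$. Since $\alpha\le1$,
$$Q(\hat w)\le4Dt_0^{-2/D}+\frac{C(1+t_0^2)}A+\min\Big\{Ct_0\sqrt{\alpha^D\lambda^2/r},\ \frac{2A\mu}r\Big\}.$$
Choose $t_0$, then $A$, then $c_1$, so that the right side is at most $1/16$ when $\omega\le c_1r$. Then $\|Y-\hat f\|_n\le1/4$ and $1/2\le e\le9/4$. So far we have used only Lemma A.1(a) and the bounds on $\|Y\|_n$ and $\|\varepsilon\|_n$.

Also $\langle\varepsilon,\hat f-f^*\rangle_n\ge\|\varepsilon\|_n(\|\varepsilon\|_n-1/4)\ge3/8$. Lemma A.2 now gives $(|\hat S|+s)r\ge c$, proving (i).

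**Step 3: Above the curve.** By (5), $P\le C$. For $C_1$ large, (9) and Young's inequality give
$$2\langle\varepsilon,\hat f-f^*\rangle_n\le\tfrac12e^2+\tfrac12p+Cr\qquad\text{for }p\in\{P,\ P-\rho_\lambda(t_1)\}. \tag{10}$$
Together with (6), this yields
$$e^2+P\le2P(w^\circ)+Cr. \tag{11}$$
Lemma A.1(b) and $r\le\Psi$ prove (ii). $\square$

### A.3 Proof of Corollary 3.2

If $\omega\le c_1r$, the first part of Step 2 gives $e\ge1/2$ for all three activations.

Otherwise $\alpha^D\ge c_1/A^2$ and $\min(\lambda^2,\mu)\ge c_1r$. By (5), $\|\hat w\|_2\le C$. At most $C/r$ columns have $t_j>\delta\lambda$, and the norms of the others sum to at most $2P/\lambda$. Thus $\sum_jt_j\le Cr^{-1/2}$.

By (4) and the Lipschitz property of the activation, the last hidden layer has bounded empirical norm. Hence $\|\hat f\|_n\le C\sqrt u$. With high probability $\|f^*\|_n\ge c$, so a sufficiently small $e$ forces $u\ge c$. Inequality (7) then gives $e\ge c$. $\square$

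### A.4 Proof of Theorem 3.3

We first show that a network cannot imitate a slope in $x_1$ by using other variables.

**Lemma A.4.** Let $0<\theta,h\le1$ with $nh\to\infty$. Suppose $f^*$ depends only on $x_1$, and on $[0,h]$ it is affine with slope $\pm\theta$ and satisfies $|f^*|\le\theta h$. There is a constant $c_2>0$ such that, with high probability, the following holds for all tunings and all $w$. If
$$\omega\ge c_1r,\qquad\mathcal R(w)\le c_2\theta^2h^3,\qquad r+P(w)\le c_2\theta^2h^2,$$
then $\Lambda t_1\ge c_2\theta$.

*Proof.* Let $I=\{i:0\le X_{i1}\le h\}$ and $m=\mathbb E(X_{11}\mid0\le X_{11}\le h)$. Put $\xi_i=(X_{i1}-m)\mathbf 1_I(i)/h$. Given $I$ and the other design columns, the entries on $I$ are independent, centered, bounded by one, and have variance at least $c$. By Chebyshev's inequality, with high probability,
$$|I|/n\asymp h,\qquad|\langle\xi,f^*\rangle_n|\ge c\theta h^2.$$

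Suppose $\Lambda t_1<c_2\theta$, and obtain $\tilde f$ from $f_w$ by setting $W_{0,1}=0$. Then $\|\tilde f-f^*\|_I\le C\sqrt{c_2}\,\theta h^{3/2}$. Consequently,
$$|\langle\xi,\tilde f-f^*\rangle_n|\le C\sqrt{c_2}\,\theta h^2,\qquad\|\tilde f\|_I\le C\theta h^{3/2}.$$
Apply (9) conditionally, with $f_0=0$ and the first design column replaced by zero. It gives
$$|\langle\xi,\tilde f\rangle_n|\le C\sqrt{c_2}\,\theta^2h^{5/2}+C(c_2\theta^2h^2)^{5/4}.$$
Thus $|\langle\xi,f^*\rangle_n|\le C\sqrt{c_2}\,\theta h^2$, a contradiction for small $c_2$. $\square$

**Step 1: Upper bound.** If $R_\delta=r^{1/(D+2)}$, then $\delta\ge1$, and we take $\alpha=\lambda=AR_\delta$. Otherwise we take $\alpha=\mu=AR_\delta$. For a large constant $A$, both choices give $\omega\ge C_1r$ and $\Psi\le2AR_\delta$. Theorem 3.1(ii) proves (i).

**Step 2: Cost of a unit slope.** Suppose $\omega\ge c_1r$. If $\tau\le\mu$, then $\Psi\ge\tau\ge cr^{1/(D+2)}$. Otherwise
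$$\Psi=\alpha+\mu\ge\max\{\mu,(\alpha^D\mu)^{1/(D+1)}\}\ge c\max\{r,(\delta r)^{1/(D+1)}\}.$$
In both cases $\Psi\ge cR_\delta$. By Lemma A.1(c), for each constant $c'>0$,
$$\Lambda t_1\ge c'\quad\Longrightarrow\quad P\ge cR_\delta. \tag{12}$$

**Step 3: Lower bound.** For a small constant $\eta\in(0,1)$, let $h^3=\eta R_\delta$ and
$$f^*(x)=(x_1+h)_+-2(x_1)_++(x_1-h)_+.$$
This nonnegative tent has a representation with squared norm at most $D+9$, so it belongs to $\mathcal F$. We have $h\to0$ and $nh\to\infty$, and $\|f^*\|_n^2\le Ch^3$ with high probability.

Suppose $e^2\le c_2h^3$. Theorem 3.1(i) gives $\omega>c_1r$. Since $\|\hat f\|_n\le Ch^{3/2}$, (5) gives $P=o(1)$. Using (9) with $f_0=0$ in (5),
$$P\le Ch^3+C\sqrt{r+P}\,h^{3/2}+CP^{5/4}.$$
Therefore $P\le C(h^3+\sqrt r\,h^{3/2})\le C\sqrt\eta\,R_\delta$.

In particular $r+P=o(h^2)$, so Lemma A.4 gives $\Lambda t_1\ge c_2$. This contradicts (12) for small $\eta$, and proves (ii).

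**Step 4: Upper bound on the excess risk.** Fix $\delta<\infty$ and use $\alpha=\mu=AR_\delta$. Since $P\le CR_\delta$, we have $\|\hat w\|_2\le C$, at most $C$ columns have $t_j>\delta\lambda$, and the remaining norms sum to at most $C\lambda$. Deleting those remaining columns changes $\hat f$ by at most $C\lambda$ in both the empirical and the population norm.

Now consider networks with at most $C$ inputs and norm at most $C$. Their squared errors, and the Lipschitz constants of these errors in $w$, are bounded by $C(1+\|x_J\|_2^2)$, where $J$ contains their inputs and $S$. The parameter set has a $1/n$-net of size $d^C$. Bernstein's inequality therefore gives $|\mathcal R-\mathcal E|\le C\sqrt r$ uniformly over these networks, with high probability. As $\lambda^2+\sqrt r\le CR_\delta$, we obtain $\mathcal E(\hat w)\le CR_\delta$.

**Step 5: Lower bound on the excess risk.** Use the tent, and suppose $|\hat S|\le c_3/r$ for a small constant $c_3$. Theorem 3.1(i) gives $\omega>c_1r$. Lemma A.2 and (5) give $P\le Cc_3$.

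Let $C_2$ be a large constant. If $\mu>C_2r$, apply (8) with $J=\{j:t_j>\delta\lambda\}$ and $x=r+2P/C_2$. Together with (5), this gives
$$P\le C(h^3+r+P/C_2)+CC_2^{1/4}P^{5/4}.$$
Choosing $C_2$ and then $c_3$ gives $P\le C(h^3+r)\le C\eta R_\delta$. By (12), $\Lambda t_1\le1/2$ for small $\eta$.

If $\mu\le C_2r$, then $\alpha^D\ge c_1\delta/C_2$. Now $\|\hat w\|_2^2\le Cc_3/\alpha$ and (3) give $\Lambda t_1\le1/2$ for small $c_3$.

In either case, for every value of the other inputs, $f^*-\hat f$ has slope at most $-1/2$ in $x_1$ on $[0,h]$. Integration gives $\mathcal E(\hat w)\ge ch^3$. $\square$

### A.5 Proof of Theorem 3.4

The following lemma serves both remaining upper bounds.

**Lemma A.5 (Exact selection).** Fix $\delta<\infty$. Let $f^*$ be $\theta x_1$ or $\theta(x_1)_+$, with $0<\theta\le1$. There is a constant $\eta_0\in(0,1)$ such that, with high probability, $\hat S=\{1\}$ and $t_1>\delta\lambda$ whenever $\omega\ge C_1r$ and
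$$r^{1/3}\le\eta_0\lambda,\qquad\lambda\le\eta_0\theta,\qquad r\le\alpha\theta^{2/(D+1)}\le\eta_0\lambda^2,\qquad\lambda^{2D+2}\le\eta_0\alpha^D\theta^2.$$

*Proof.* Let $\bar\rho=\rho_\lambda(\delta\lambda)$, the largest value of the penalty. The target has a one-input representation whose nonzero weights all have magnitude $\theta^{1/(D+1)}$. Thus $P(w^\circ)\le\bar\rho+C\alpha\theta^{2/(D+1)}$, and (11) gives $e^2+P\le C\lambda^2$.

Lemma A.4 with $h=1$ gives $\Lambda t_1\ge c_2\theta$. Since $\Lambda\le C(\lambda^2/\alpha)^{D/2}$, we get $t_1\ge c\lambda/\sqrt{\eta_0}>\delta\lambda$.

The term $\bar\rho$ now cancels in (6). With $p=P-\bar\rho$, inequality (10) yields
$$e^2+p\le C\alpha\theta^{2/(D+1)}\le C\eta_0\lambda^2.$$
Hence $\Lambda\le C$, every other column has $t_j\le\delta\lambda$, and $T=\sum_{j\ne1}t_j\le C\eta_0\lambda$.

Delete these other columns to obtain $\tilde f$, and put $\Delta=\hat f-\tilde f$. Then $\|\Delta\|_n\le CT$. Inequality (8) with $J=\{1\}$ and $x=r^{2/3}$ gives $|\langle\varepsilon,\Delta\rangle_n|\le Cr^{1/3}T$. Optimality of $\hat w$ implies
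$$\tfrac12\lambda T\le2\langle Y-\hat f,\Delta\rangle_n+\|\Delta\|_n^2\le C(r^{1/3}+e+T)T\le C\sqrt{\eta_0}\,\lambda T.$$
For small $\eta_0$, this forces $T=0$. $\square$

**Step 1: Upper bound.** The tuning in (ii) satisfies Lemma A.5 with $\theta=1$ when $A$ is large. Thus $\hat f$ is a function of $x_1$ with Lipschitz constant at most $L=\Lambda t_1$.

Among the sample points with $0\le X_{i1}\le1$, the standard deviation of $\hat f$ is at most $L$ times that of $f^*$. The latter is at least $c$ with high probability. Hence $L\ge1-Ce$, and (3) gives
$$P\ge\bar\rho+\alpha(D+1)(1-Ce).$$
A chain of unit weights represents $f^*$ at cost at most $\bar\rho+\alpha(D+1)$. Inequality (6) and Lemma A.2 give $e^2\le C(\alpha+\sqrt r)e$, proving (ii).

**Step 2: Balance between layers.** Multiplying $(W_l,b_l)$ by a positive constant and dividing $W_{l+1}$ by it leaves the function unchanged. At a minimizer, therefore,
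$$\|W_l\|_F^2+\|b_l\|_2^2=\|W_{l+1}\|_F^2\quad(1\le l<D),$$
$$\|W_0\|_F^2+\|b_0\|_2^2+\frac1{2\alpha}\sum_{j\in\hat S}t_j\rho_\lambda'(t_j)=\|W_1\|_F^2.$$
With $J=\{j:t_j>\delta\lambda/2\}$, it follows that
$$\Lambda\le u^{D/2},\qquad\|W_0\|_F^2\le u,\qquad\lambda\sum_{j\notin J}t_j\le4\alpha u. \tag{13}$$

**Step 3: A small error forces a small ridge level.** Suppose $e\le\eta\alpha_*$ for a small constant $\eta$. Then $\omega>c_1r$ by Theorem 3.1(i). Each column in $J$ costs at least $\mu/4$, so $|J|\le C/r$.

With high probability the empirical standard deviation of $f^*$ is at least $c$, so the same holds for $\hat f$. By (4) and (13),
$$c\le\Lambda\|W_0X\|_n\le Cu^{D/2}(\sqrt u+u).$$
Thus $u\ge c$. Since $\sqrt r=o(\alpha_*)$ for $D\ge2$, (7) gives
$$c\alpha\le\alpha u\le C\eta\alpha_*. \tag{14}$$

**Step 4: A small ridge level forces rescaling.** From (14) and $\alpha^D\lambda^2>c_1r$,
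$$\lambda^2\ge c\eta^{-D}r^{1/(D+2)},\qquad cr^{1/(D+2)}\le\tau\le C\eta^D\lambda^2.$$
Since $\alpha_*=o(r^{1/(D+2)})$, inequality (6) and Lemma A.1(b) give
$$P\le C(\alpha+\tau)+4e\le C\tau<\mu/4$$
for small $\eta$. Hence $J$ is empty. Now (13) yields
$$c\le2\Lambda\sum_jt_j\le8\alpha u^{1+D/2}/\lambda.$$
This means $\alpha u\ge c\tau\ge cr^{1/(D+2)}$, which contradicts (14). $\square$

### A.6 Proof of Theorem 3.5

**Upper bound.** Put $\nu=\eta_0^D$, $\lambda=\nu\theta$, and $\alpha=\nu^{2+1/D}\theta^{2D/(D+1)}$. Then
$$\alpha\theta^{2/(D+1)}=\eta_0\lambda^2,\qquad\lambda^{2D+2}\le\nu\alpha^D\theta^2,\qquad\alpha^D\lambda^2=\nu^{2D+3}(\theta/\theta_*)^{2(D^2+D+1)/(D+1)}\,r.$$
Since $\theta_*\ge r^{1/3}$, all conditions of Lemma A.5 hold when $\theta/\theta_*$ exceeds a large constant.

**Lower bound.** Let $\theta\le\bar\theta=\eta\theta_*$ for a small constant $\eta$, and suppose $\hat S=\{1\}$. Theorem 3.1(i) gives $\omega>c_1r$.

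Since $\sqrt r=o(\bar\theta)$, Lemma A.2 gives $|\langle Y,g\rangle_n|\le C\bar\theta\|g\|_n$ for every difference $g$ of networks in $x_1$. By (5), $P\le C\bar\theta^2$ and $\|\hat f\|_n\le C\bar\theta$. Put $L=\Lambda t_1$ and $\Delta=\hat f-\hat f(0)$, so that $\|\Delta\|_n\le2L$.

**Case 1: $t_1\le\delta\lambda$.** We have $\bar\theta^{D+1}=o(\sqrt r)$. Therefore
$$\Lambda/\lambda\le(P/\alpha)^{D/2}/\lambda\le C\bar\theta^D/\sqrt r=o(1/\bar\theta),\qquad L\le2P\Lambda/\lambda=o(\bar\theta).$$
Comparing $\hat w$ with the network obtained by setting $W_0=0$ gives
$$\tfrac12\lambda t_1\le2\langle Y-\hat f,\Delta\rangle_n+\|\Delta\|_n^2\le C\bar\theta\Lambda t_1=o(\lambda t_1).$$
This is impossible because $t_1>0$.

**Case 2: $t_1>\delta\lambda$.** Now $P\ge\mu/2>c_1r/2$. Also $\lambda^2\le C\bar\theta^2$, so $\alpha\ge c(r/\bar\theta^2)^{1/D}$. By (3),
$$\bar\theta L\le\bar\theta(P/\alpha)^{(D+1)/2}\le CP\,\bar\theta^D\alpha^{-(D+1)/2}\le C\eta^{(D^2+D+1)/D}P.$$
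With high probability the sample mean $\bar Y$ satisfies $\bar Y^2\le\sqrt{\log d}/n=o(r)$. Since $|\hat f(0)|\le\|\hat f\|_n+2L$, inequality (5) gives
$$P\le C\bar\theta L+\bar Y^2\le P/2+o(r)$$
for small $\eta$. This contradicts $P>c_1r/2$. $\square$
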